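# Robust Q-learning with a Normal Limit at Every Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Q-learning estimates the coefficients of a dynamic treatment strategy while leaving the nuisance regressions to data-adaptive methods. Its asymptotic normality rests on the assumption that almost no patient is indifferent between the later treatments. Existing repairs replace this assumption by a margin or discreteness condition. We remove it and put nothing in its place. For any fixed number of stages, a randomized correction of order $n^{-1/2}$ makes the estimator asymptotically normal at every law, and the correction is negligible when the original theory applies. For each scalar contrast, the variance is the supremum of the one-sided Cramér–Rao bounds. No estimator with a normal limit does better unless its local errors are unbounded. We also show that no estimator is asymptotically linear at every law, and that none attains the original variance formula at every law.

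## 1 Introduction

A dynamic treatment strategy tells a clinician which treatment to give at each of several decision points, given what is known about the patient by then. Q-learning estimates such a strategy through regressions run from the last stage to the first. Each response is adjusted as though the later treatments had been chosen optimally.

Ertefaie et al. (2021) combined this recursion with the centering of Robinson (1988) and with cross-fitting (Chernozhukov et al., 2018). Their Theorem 1 shows that, with two stages, the coefficients of the decision rules have root-$n$ normal estimators even when the nuisance functions are learned at slower rates. The first stage conclusion needs their Assumption 6, which says that the second stage contrast vanishes with probability zero. Laws with such ties are called exceptional (Robins, 2004), and they arise when a later treatment has no effect in a subgroup. Their Corollary 1 allows ties when the first treatment is conditionally unrelated to the later tailoring variables. The general case is left open. Related later work treats model selection (Jones et al., 2022) and sparse high-dimensional models (Cheng et al., 2026).

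Three approaches to ties have been developed. The first accepts a non-normal limit and builds intervals around it, through adaptive bounds (Laber et al., 2014), the $m$-out-of-$n$ bootstrap (Chakraborty et al., 2013), or an estimated directional derivative (Fang and Santos, 2019). The second obtains a normal studentized statistic for the value of the optimal strategy by repeated refitting (Luedtke and van der Laan, 2016; Shi et al., 2020). The third, which is closest to our aim, modifies the coefficient estimator so that it becomes asymptotically linear. Song et al. (2015) do this by penalization when the tailoring variables take finitely many values. Chen et al. (2023) use softmax smoothing; see also Whitehouse et al. (2025). They require the nonzero treatment gaps to have a density of order $x^{\delta-1}$ near zero, and the permitted smoothing depends on $\delta$. Hirano and Porter (2012) show that regular estimation is impossible where the parameter is not differentiable. These results do not say whether a normal limit is possible at every law, or what its variance must be.

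In this paper, we answer both questions. Theorem 1 gives a normal limit with no condition on ties or near-ties. Theorem 2 shows that its variance is optimal. Theorem 3 shows that asymptotic linearity at every law is impossible, so the restrictions in the third approach cannot simply be deleted.

Our construction uses the random limit that makes the bootstrap inconsistent in such problems (Dümbgen, 1993) as information about the estimation error. One version tops up the variance of a martingale, a device familiar from martingale central limit theory (Bolthausen, 1982). The optimal version uses the selection theorem of Michael (1956). The lower bounds adapt the testing argument of Bahadur (1964) and a category argument of the kind used by Putter and van Zwet (1996).

## 2 Notation and Formulation

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)\sim P$, where $T\ge2$ is fixed and $A_t\in\{0,1\}$. The history before treatment $t$ is $H_t=(X_1,A_1,\dots,X_t)$. The tailoring variables $S_t\in\mathbb R^{d_t}$ are known functions of $H_t$. Put $k=\sum_td_t$, and write vectors in $\mathbb R^k$ in blocks $b=(b_1,\dots,b_T)$.

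We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{P,2}$ for the $L^2(P)$ norm and $\mathbb P_n$ for the sample mean. Throughout, $\xi\sim N(0,I_k)$, and $\varphi$ is the standard normal density of the relevant dimension. For a map $F$ on $\mathbb R^k$, its recentering at $x$ is
$$F_x(u)=F(x+u)-F(x).$$

## 3 A Formulation of Q-learning That Allows Ties

### 3.1 The coefficients and their derivative

Let $\mu_{tA}=E(A_t\mid H_t)$, $Z_t=(A_t-\mu_{tA})S_t$ and $V_t=E(Z_tZ_t^\top)$. Define the pseudo-outcomes and, backward in $t$, the coefficients by
$$Y_t(b)=Y+\sum_{s>t}\{(S_s^\top b_s)_+-A_sS_s^\top b_s\},\qquad \beta_t=V_t^{-1}E\{Z_tY_t(\beta)\}.$$
For $T=2$ these are the targets of Ertefaie et al. (2021). The linear models for the contrasts need not be correct. Put
$$\theta_t=S_t^\top\beta_t,\qquad \mu_{tY}=E\{Y_t(\beta)\mid H_t\},\qquad \varepsilon_t=Y_t(\beta)-\mu_{tY}-Z_t^\top\beta_t,\qquad J_t=Z_t\varepsilon_t,$$
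and let $\Omega=E(JJ^\top)$ and $K_{ts}=E[Z_t\{1(\theta_s>0)-A_s\}S_s^\top]$.

Errors propagate through the map $D:\mathbb R^k\to\mathbb R^k$, defined backward by
$$D_t(z)=V_t^{-1}\Big[z_t+\sum_{s>t}K_{ts}D_s(z)+\sum_{s>t}E\big\{Z_t1(\theta_s=0)\,(S_s^\top D_s(z))_+\big\}\Big].\tag{1}$$
This map is Lipschitz and positively homogeneous. Let $D^0$ be the linear map obtained by deleting the last sum at every stage.

The parameter of interest is $\psi=\Lambda\beta$, for a fixed $m\times k$ matrix $\Lambda$ of rank $m$. Set
$$f(x)=\Lambda D(\Omega^{1/2}x),\qquad G=\Lambda D^0\Omega^{1/2}.$$
Without ties, $f(x)=Gx$. For $T=2$ and $\psi=\beta_1$,
$$GG^\top=V_1^{-1}\operatorname{var}(J_1+K_{12}V_2^{-1}J_2)V_1^{-1}.$$
This is the covariance in Theorem 1(b) of Ertefaie et al. (2021), whose $J_1$ should be read with the pseudo-outcome centered at $\mu_{1Y}$.

### 3.2 The variance bound

A *score* is a bounded function $g$ with $Eg=0$. Lemma 5 shows that $\psi$ has the one-sided derivative $\dot\psi(g)=\Lambda D\{E(Jg)\}$ along $(1+\tau g)P$ as $\tau\downarrow0$. The vectors $E(Jg)$ with $Eg^2\le1$ are dense in $\{\Omega^{1/2}x:|x|\le1\}$. Hence, for $m=1$, the supremum of the one-sided Cramér–Rao bounds is
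$$\sigma_*^2=\sup_{Eg^2\le1}\dot\psi(g)^2=\max_{|x|=1}f(x)^2.$$
For general $m$, the corresponding condition on a covariance matrix $\Sigma$ is
$$\{v^\top f(x)\}^2\le|x|^2\,v^\top\Sigma v\qquad\text{for all }v\in\mathbb R^m,\ x\in\mathbb R^k.\tag{2}$$

**Remark.** Suppose that $T=2$, $m=1$, and ties occur at a single value of $S_2$. Then $f$ is the maximum or minimum of two linear forms. The bound $\sigma_*^2$ is the larger of the two variances obtained by resolving the tie in favor of one treatment or the other.

## 4 Corrected Robust Q-learning: Estimation and Corresponding Theory

### 4.1 Estimation in practice

Let $\hat\mu_{tA}\in[0,1]$ and $\hat\mu_{tY}$ be cross-fitted, using a fixed number of folds of comparable size. Put $\hat Z_t=(A_t-\hat\mu_{tA})S_t$ and $\hat V_t=\mathbb P_n\hat Z_t\hat Z_t^\top$. For $z\in\mathbb R^k$, run the backward induction with an offset:
$$\hat b_t(z)=\hat V_t^{-1}\big[\mathbb P_n\hat Z_t\{Y_t(\hat b(z))-\hat\mu_{tY}\}+z_t\big].$$
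The usual robust Q-learning estimator is $\hat\beta=\hat b(0)$. Let $\hat\Omega$ be the sample second moment matrix of the plug-in version of $J$.

Define $\hat D$ and $\hat D^0$ by using $\hat V_t,\hat Z_t,\mathbb P_n$ in (1) and in $K_{ts}$, and by replacing $1(\theta_s>0)$ and $1(\theta_s=0)$ with
$$1(S_s^\top\hat\beta_s>n^{-1/4})\quad\text{and}\quad1(|S_s^\top\hat\beta_s|\le n^{-1/4}).\tag{3}$$
The corrections are built from the two maps
$$\hat f(x)=\Lambda\hat D(\hat\Omega^{1/2}x),\qquad \hat F(x)=\sqrt n\,\Lambda\{\hat b(\hat\Omega^{1/2}x/\sqrt n)-\hat\beta\}.$$
The first is consistent for $f$. The second converges in law to $f_\xi$, where $f(\xi)$ is the limiting error of $\Lambda\hat\beta$. It therefore reveals the part of $\xi$ that causes non-normality.

Let $\hat\Sigma$ estimate the desired covariance. Choices are given in Corollary 1. All auxiliary randomness below is independent of the data, and the estimators may be defined arbitrarily when a required inverse does not exist.

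*The optimal correction.* For each integer $L\geq1$, Lemma 3 supplies a probability law $\kappa_L(h,F)$ on $\mathbb R^m$ that depends continuously on two $L$-Lipschitz maps. If $c$ is drawn from $\kappa_L(h,h_\xi)$, then $h(\xi)+c$ is exactly standard normal. The map $\kappa_L$ depends only on $k,m,L$. Put
$$\hat a=1+\max_t\|\hat V_t^{-1}\|\,(1+\max_s\mathbb P_n|S_s|^2),\qquad L=\big\lceil \hat a^{T}\|\hat\Sigma^{-1/2}\Lambda\|\,\|\hat\Omega^{1/2}\|+U\big\rceil,$$
where $\hat a^T$ is the $T$th power of $\hat a$ and $U$ is uniform on $(0,1)$. Normalize $\hat f$ by
$$\hat h=\frac{\hat\Sigma^{-1/2}\hat f}{n^{-1}+\max\{1,\max_{|x|=1}|\hat\Sigma^{-1/2}\hat f(x)|\}}.$$
Draw $c\sim\kappa_L(\hat h,\hat\Sigma^{-1/2}\hat F)$ and set
$$\hat\psi^{\rm opt}=\Lambda\hat\beta+n^{-1/2}\hat\Sigma^{1/2}c.$$

*An explicit correction.* Draw a standard $k$-dimensional Brownian bridge $B$ and an independent $\zeta\sim N(0,I_m)$. For $0<r<1$, let
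$$\hat\Xi_r=\frac r{\sqrt{1-r}}\int\hat F\Big(\frac{B_r+\sqrt{1-r}\,u}{r}\Big)u^\top\varphi(u)\,du.$$
With $(\cdot)_+$ denoting the positive part of a symmetric matrix, set
$$\hat\psi^{\rm ex}=\Lambda\hat\beta+n^{-1/2}\Big[-\int\hat f(u)\varphi(u)\,du+\Big(\hat\Sigma-\int_0^1\hat\Xi_r\hat\Xi_r^\top dr\Big)_+^{1/2}\zeta\Big].$$

### 4.2 Theoretical results

**Assumption 1.** $EY^2<\infty$. For each $t$, $S_t$ and $\operatorname{var}(Y\mid H_t)$ are bounded and $V_t$ is positive definite.

**Assumption 2.** For each $t$ and each fold, the errors $\delta_{tA}=\hat\mu_{tA}-\mu_{tA}$ and $\delta_{tY}=\hat\mu_{tY}-\mu_{tY}$ satisfy
$$\|\delta_{tA}\|_{P,2}^2=o_p(n^{-1/2}),\qquad\|\delta_{tY}\|_{P,2}=o_p(1),\qquad\|\delta_{tA}\|_{P,2}\|\delta_{tY}\|_{P,2}=o_p(n^{-1/2}).$$

Assumption 2 restates Assumptions 2–4 of Ertefaie et al. (2021). Assumption 1 collects their boundedness and nonsingularity requirements, together with the conditional variance bound used through their Lemma 4. Nothing is assumed about the distribution of $\theta_t$ at or near zero.

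We also want to exclude estimators of Hodges type. Write $P_{n,g}=(1+g/\sqrt n)P$. Call an estimator $\check\psi_n$ *stable at $P$* if there is one $r<\infty$ such that, for every score $g$,
$$\limsup_n P_{n,g}\big\{\sqrt n\,|\check\psi_n-\psi(P_{n,g})|>r\big\}\le\tfrac14.\tag{4}$$
This is much weaker than regularity.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\hat\Sigma\to\Sigma$ in probability.*

*(a) Let $\Sigma$ be positive definite and satisfy (2). If $m>1$, suppose also that (2) is strict for all nonzero $v,x$, or that $f$ is linear and $\Sigma=\operatorname{var}f(\xi)$. Then*
$$\sqrt n(\hat\psi^{\rm opt}-\psi)\xrightarrow{d}N(0,\Sigma).$$

*(b) If the Jacobian of $f$ satisfies $\nabla f\,\nabla f^\top\preceq\Sigma$ almost everywhere, then*
$$\sqrt n(\hat\psi^{\rm ex}-\psi)\xrightarrow{d}N(0,\Sigma).$$

*(c) In either case the estimator is stable at $P$, even with $1/4$ in (4) replaced by any positive number. If $f$ is linear and $\Sigma=\operatorname{var}f(\xi)$, it equals $\Lambda\hat\beta+o_p(n^{-1/2})$.*

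The conditions on $\Sigma$ can be met without knowing whether ties occur. Let $a$ be the population version of $\hat a$, and put
$$\pi=\sum_{t<s}E\{|S_t||S_s|1(\theta_s=0)\},\qquad\rho=\pi a^{2T}\|\Lambda\|\,\|\Omega^{1/2}\|.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and in (i) and (ii) that $\Omega$ is nonsingular. Let $\hat\Sigma$ be the plug-in estimator, based on (3), of one of the following.*

*(i) $\Sigma=\sigma_*^2$, when $m=1$.*

*(ii) $\Sigma=(1+\epsilon\pi)\lambda\,GG^\top$, where $\epsilon>0$ is fixed and $\lambda=\max_{|x|=1}f(x)^\top(GG^\top)^{-1}f(x)$.*

*(iii) $\Sigma=GG^\top+(2\rho\|G\|+\rho^2)I$.*

*Then Theorem 1(a) applies in cases (i) and (ii), and Theorem 1(b) applies in case (iii). The Wald confidence sets have asymptotically exact coverage whenever $\Sigma$ is nonsingular. If there are no ties after the first stage, all three choices equal $GG^\top$.*

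Part (c) thus recovers Theorem 1 of Ertefaie et al. (2021). It also recovers their Corollary 1, whose hypothesis makes the last sum in (1) vanish.

If $m=1$ and $f$ is convex or concave, then $f$ or $-f$ is a support function, and its Lipschitz constant is $\sigma_*$. The explicit estimator then also attains $\sigma_*^2$. This covers the setting of the Remark in Section 3.2.

### 4.3 Optimality

The next two results apply to all estimators, including randomized ones. Asymptotic linearity at $P$ means that $\sqrt n(\check\psi_n-\psi)=\sqrt n\,\mathbb P_n\phi+o_p(1)$ for some mean-zero $\phi\in L^2(P)$.

**Theorem 2.** *Let $P$ satisfy Assumption 1, and let $\check\psi_n$ be stable at $P$.*

*(a) If $\sqrt n(\check\psi_n-\psi)\xrightarrow{d}N(0,\Sigma)$, then (2) holds. In particular, $\Sigma\ge\sigma_*^2$ when $m=1$.*

*(b) If $\check\psi_n$ is asymptotically linear at $P$, then $f$ is linear.*

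So $\sigma_*^2$ is exactly the smallest variance of a stable, asymptotically normal estimator. For vectors, Theorems 1 and 2 determine the attainable covariances up to the boundary of (2).

Giving up stability does not help an estimator that must work at every law. Fix a law $\nu$ that satisfies Assumption 1 and has bounded $Y$. Let $\mathcal M$ consist of the laws whose $\nu$-density is bounded away from zero and infinity, with the $L^\infty(\nu)$ distance between densities.

**Theorem 3.** *(a) An estimator that is root-$n$ consistent at every law in $\mathcal M$ is stable on an open dense subset of $\mathcal M$.*

*(b) There is a two-stage model $\mathcal M$ of this form, with scalar $\psi=\beta_1$, in which cell means satisfy Assumption 2 at every law. In this model, no estimator is asymptotically linear at every law, and no estimator has the limit $N(0,GG^\top)$ at every law.*

Thus, once Assumption 6 of Ertefaie et al. (2021) is deleted, normality can be kept, but no choice of estimator keeps the linear expansion or the variance formula.

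## 5 Discussion

Ties do not prevent a root-$n$ normal limit in Q-learning. They change the variance to the supremum of the one-sided information bounds, and they force the estimator to be nonlinear in the limit. Lemma 3 uses nothing specific to Q-learning and may apply to other directionally differentiable parameters.

The results have limits. As in the original theorem, convergence holds at each fixed law. By Hirano and Porter (2012) it cannot be locally uniform where $f$ is nonlinear, and we do not claim uniform coverage for the Wald sets. Both corrections are randomized, and neither is designed to reduce mean squared error. The optimal correction comes from a selection theorem and has no closed form, while the explicit one may need a larger variance. We have not studied finite sample behavior. The remaining boundary cases of (2) for $m>1$ are open.

## Supplementary Material

We use two classical theorems.

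- **Michael (1956).** Let $\Gamma$ assign a nonempty closed convex subset of a Banach space to each point of a metric space. Suppose that $\operatorname{dist}\{y,\Gamma(h_j)\}\to0$ whenever $h_j\to h$ and $y\in\Gamma(h)$. Then $\Gamma$ has a continuous selection.
- **Dugundji (1951).** A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in that convex set.

Fix $k,m,L$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. Let $\mathcal L$ be the set of $L$-Lipschitz maps $F:\mathbb R^k\to\mathbb R^m$ with $F(0)=0$. It is a compact metric space under locally uniform convergence. Define
$$\mathcal N(F)=\{e:F(u+te)=F(u)+tF(e)\text{ for all }u\in\mathbb R^k,\ t\in\mathbb R\}.$$
This is a subspace on which $F$ is linear. Recentering changes neither the subspace nor the restriction of $F$ to it. If $F_i\to F$, $e_i\in\mathcal N(F_i)$ and $e_i\to e$, then $e\in\mathcal N(F)$. Hence the following set is closed:
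$$\mathcal E=\{F\in\mathcal L:|F(e)|\ge1\text{ for some unit }e\in\mathcal N(F)\}.$$

Suppose that $h\in\mathcal L$ is positively homogeneous with $|h(x)|\le|x|$. Put $M_h=\mathcal N(h)^\perp$. Let $G_h$ be the linear map equal to $h$ on $\mathcal N(h)$ and to zero on $M_h$, and put $Q_h=I-G_hG_h^\top\succeq0$. Let $\mathcal H$ be the set of such $h$ for which $Q_h$ is positive definite or zero. If $X$ is the projection of $\xi$ on $M_h$, then
$$h(\xi)=G_h\xi+h(X),\qquad h_\xi=h_X,\qquad G_h\xi\text{ is independent of }X.\tag{5}$$

**Lemma 1.** *Let $h,h_i\in\mathcal H$.*

*(i) If $x\in M_h$, then $h(x)\in|x|Q_h^{1/2}\mathbb B$. In particular, $Q_h=0$ implies $h=G_h$.*

*(ii) If $|x_i|\to\infty$, $x_i/|x_i|\to e$ and $(h_i)_{x_i}\to F$, then $e\in\mathcal N(F)$ and $h_i(x_i)/|x_i|\to F(e)$.*

*(iii) The map $x\mapsto h_x$ is injective on $M_h$.*

*Proof.* (i) Take unit vectors $v$ and $x\in M_h$ with $t=v^\top h(x)\ge0$. Applying $v^\top h(u)\le|u|$ at $u=tx+G_h^\top v$ gives $t^2+|G_h^\top v|^2\le1$. Thus $v^\top h(x)\le|Q_h^{1/2}v|$ for every $v$. The right side is the support function of $Q_h^{1/2}\mathbb B$.

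(ii) Homogeneity gives
$$h_i\{(1+t/|x_i|)(x_i+u)\}-h_i(x_i+u)=t\,h_i(x_i+u)/|x_i|.$$
By the Lipschitz property, the left side tends to $F(u+te)-F(u)$, and the right side is $t\,h_i(x_i)/|x_i|+o(1)$.

(iii) If $h_x=h_{x'}$ and $e=x'-x$, then $h(u+e)-h(u)$ is constant in $u$, so it equals $h(e)$. Homogeneity gives $h(u+te)=h(u)+th(e)$ for $t>0$. Replacing $u$ by $u-te$ covers negative $t$. So $e\in\mathcal N(h)\cap M_h=\{0\}$. ∎

Let $\mathcal P$ be the probability laws on $\mathbb R^m$, with the bounded Lipschitz norm $\|\cdot\|_{\rm BL}$. This norm metrizes weak convergence and makes $\mathcal P$ complete. The laws of two random vectors $c,c'$ are at distance at most $2E\min(1,|c-c'|)$.

Let $\mathcal K$ be the set of continuous maps $\kappa:\mathcal L\to\mathcal P$ that equal the point mass $\delta_0$ on $\mathcal E$. With the supremum norm, $\mathcal K$ is a closed convex subset of a Banach space. Each of its elements has compact, hence tight, range.

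**Lemma 2.** *Fix $\kappa_0\in\mathcal K$.*

*(i) For $h\in\mathcal H$ and $x\in M_h$, draw $c_0\sim\kappa_0(h_x)$ and put $w=h(x)+c_0$. Let $\bar w$ be the point of $|x|Q_h^{1/2}\mathbb B$ nearest to $w$. Then $w-\bar w\to0$ in probability as $|x|\to\infty$, uniformly in $h$ and $x$.*

*(ii) Let $Q_h\succ0$ and $\eta>0$, and let $\kappa^\sharp:M_h\to\mathcal P$ be continuous. Suppose that $\|\kappa^\sharp(x)-\kappa_0(h_x)\|_{\rm BL}$ is at most $\eta$ and tends to zero as $|x|\to\infty$. Then some $\kappa\in\mathcal K$ within distance $\eta$ of $\kappa_0$ satisfies $\kappa(h_x)=\kappa^\sharp(x)$ for all $x\in M_h$.*

*Proof.* (i) Take any sequence $(h_i,x_i)$ with $|x_i|\to\infty$. By compactness, we may assume that
$$(h_i)_{x_i}\to F,\qquad x_i/|x_i|\to e,\qquad\mathcal N(h_i)\to\mathcal N',\qquad G_{h_i}\to G'.$$
Lemma 1(i) gives $|w-\bar w|\le|c_0|$. If $F\in\mathcal E$, then $c_0\to0$ in probability and we are done.

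Suppose that $F\notin\mathcal E$. We have $e\perp\mathcal N'$, and $\mathcal N'\oplus\mathbb Re\subset\mathcal N(F)$ by Lemma 1(ii). The restriction of $F$ to this subspace has norm less than one, so
$$G'G'^\top+F(e)F(e)^\top\prec I.$$
Thus $F(e)$ is an interior point of the limit of the ellipsoids $Q_{h_i}^{1/2}\mathbb B$. Tightness of $c_0$ gives $w/|x_i|\to F(e)$ in probability. Hence $w=\bar w$ with probability tending to one.

(ii) Let $\mathcal O=\{h_x:x\in M_h\}$. Let $\mathcal C$ be the union of $\mathcal E$ and the set of $F$ for which $\mathcal N(F)$ contains a unit vector of $M_h$. Then $\mathcal C$ is closed. It is disjoint from $\mathcal O$, because $\mathcal N(h_x)=M_h^\perp$ and $\|G_h\|<1$. By Lemma 1(ii), it contains every limit point of $h_x$ as $|x|\to\infty$ in $M_h$. So $\mathcal O\cup\mathcal C$ is closed, and by Lemma 1(iii) the map $x\mapsto h_x$ is a homeomorphism onto $\mathcal O$.

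Set $\kappa(h_x)=\kappa^\sharp(x)$ on $\mathcal O$ and $\kappa=\kappa_0$ on $\mathcal C$. This map is continuous, since $h_x$ can approach $\mathcal C$ only when $|x|\to\infty$. Extend it to $\mathcal L$ by Dugundji's theorem. Finally replace it pointwise by
$$\kappa_0+\min\{1,\eta/\|\kappa-\kappa_0\|_{\rm BL}\}(\kappa-\kappa_0),$$
which changes nothing on $\mathcal O\cup\mathcal C$. ∎

**Lemma 3.** *There is a continuous map $\kappa_L:\mathcal H\times\mathcal L\to\mathcal P$ with the following property. For every $h\in\mathcal H$, if $c$ has conditional law $\kappa_L(h,h_\xi)$ given $\xi$, then $h(\xi)+c\sim N(0,I_m)$. If $Q_h=0$, then $\kappa_L(h,\cdot)\equiv\delta_0$.*

*Proof.* If $Q_h=0$, let $\Gamma(h)$ contain only the constant map $\delta_0$. In this case $h(\xi)$ is already standard normal. If $Q_h\succ0$, let $\Gamma(h)$ be the set of $\kappa\in\mathcal K$ such that $h(\xi)+c\sim N(0,I_m)$ when $c\sim\kappa(h_\xi)$. These sets are closed and convex. A continuous selection of $\Gamma$ proves the lemma, so we verify the remaining hypotheses of Michael's theorem.

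*Step 1: a construction.* Fix $h$ with $Q=Q_h\succ0$, together with $\kappa_0\in\mathcal K$, $R\ge2$ and $\eta,\delta\in(0,1]$. Let $\chi(r)=\min\{1,(2-r)_+\}$. Let $\upsilon$ be an independent vector with a fixed Lipschitz density supported in $\mathbb B$.

Given $x\in M_h$, generate $c_0,w,\bar w$ as in Lemma 2(i). Let $y$ be a linear function of $w$ and an independent $\zeta\sim N(0,I_m)$, to be specified in Step 3. Define $y'$ by one of three branches.

1. With probability $1-\chi(|x|/R)$, set $y'=(1-2|x|^{-3/2})Q^{-1/2}\bar w+|x|^{-1/2}\upsilon$.
2. With probability $(1-\eta)\chi(|x|/R)\chi(|y|/R^2)$, set $y'=y+\delta\upsilon$.
3. Otherwise, draw $y'$ from a law $\mu$ that does not depend on $x$.

Now let $x=X$ be standard normal on $M_h$. Write $p_1$ and $p_2$ for the contributions of the first two branches to the density of $y'$.

In branch 1, $|y'|\le|x|-|x|^{-1/2}$, and the conditional density of $y'$ is at most $C|x|^{m/2}$. On this ball, $1/\varphi\le C\exp(|x|^2/2-|x|^{1/2})$. Integrating over $x$ gives
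$$p_1\le\epsilon(R)\varphi,\qquad\epsilon(R)=C\int_R^\infty r^{m/2+k}e^{-\sqrt r}\,dr,\tag{6}$$
where $C$ does not depend on $h$ or $\kappa_0$. Note that $\epsilon(R)\to0$ as $R\to\infty$.

Suppose that
$$p_1+p_2\le\varphi.\tag{7}$$
Take $\mu$ proportional to $\varphi-p_1-p_2$. The integral of this function is the probability of branch 3, which is positive. Therefore $y'\sim N(0,I_m)$.

Put $c=Q^{1/2}y'-h(x)$, and let $\kappa^\sharp(x)$ be its law given $x$. Then $h(X)+c\sim N(0,Q)$, so $h(\xi)+c\sim N(0,I_m)$ by (5). The branch probabilities and outputs are continuous in $(x,c_0)$, so $\kappa^\sharp$ is continuous. In branch 1,
$$|c-c_0|\le|w-\bar w|+3|x|^{-1/2}.\tag{8}$$
Only that branch is used when $|x|\ge2R$. Both parts of Lemma 2 therefore apply. Whenever (7) holds, they yield an element of $\Gamma(h)$, and
$$\operatorname{dist}\{\kappa_0,\Gamma(h)\}\le2\sup_xE\{\min(1,|c-c_0|)\mid x\}.\tag{9}$$

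*Step 2: $\Gamma(h)$ is nonempty.* Take $\kappa_0\equiv\delta_0$, $\eta=1$ and $\epsilon(R)\le1$. Then $p_2=0$, and (7) follows from (6).

*Step 3: lower semicontinuity.* Let $h_j\to h_\infty$ in $\mathcal H$, and let $\kappa_0\in\Gamma(h_\infty)$. It suffices to argue along subsequences. If every $Q_{h_j}$ is zero, so is $Q_{h_\infty}$, and $\kappa_0\in\Gamma(h_j)$. We may therefore assume that $Q_j=Q_{h_j}\succ0$ and $Q_j\to\bar Q$.

Let $\Pi$ be the projection on the range of $\bar Q$, and let $\bar Q^\dagger$ be its Moore–Penrose inverse. Apply Step 1 to $h_j$ with
$$y=(\bar Q^\dagger)^{1/2}w+(I-\Pi)\zeta.$$
We need two properties of $y$.

First, when $x=X$, we have $y\xrightarrow{d}N(0,I_m)$ as $j\to\infty$. Indeed, continuity of $\kappa_0$ gives $h_j(\xi)+c_0\xrightarrow{d}N(0,I_m)$. Using (5) and dividing characteristic functions gives $w\xrightarrow{d}N(0,\bar Q)$.

Second, for fixed $R$,
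$$Q_j^{1/2}y-w=(Q_j^{1/2}-\bar Q^{1/2})y-(I-\Pi)w\to0\tag{10}$$
in probability, uniformly over $|x|\le2R$. The first term vanishes by tightness. The second is zero unless $\bar Q$ is singular. In that case there are unit vectors $e_j\in\mathcal N(h_j)$ with $|h_j(e_j)|\to1$. Then $h_\infty\in\mathcal E$, so $Q_{h_\infty}=0$ and $c_0=0$. Lemma 1(i) now gives $|(I-\Pi)w|\le2R\|(I-\Pi)Q_j^{1/2}\|\to0$.

Fix $\eta\in(0,1)$. Choose $R$ so large that $\epsilon(R)\le\eta/2$ and, for all $j$,
$$E\{\min(1,|w-\bar w|)\mid x\}+3|x|^{-1/2}\le\eta\quad(|x|\ge R),\qquad\Pr(|y|>R^2\mid x)\le\eta\quad(|x|\le2R).$$
The first bound is available by Lemma 2(i). The second is available because $|y|\le C(2R+|c_0|)+|\zeta|$ and $c_0$ is uniformly tight. Then choose $\delta\le\eta$ with $e^{\delta(2R^2+1)}<1+\eta/2$.

The law of $y$, weighted by $\chi(|y|/R^2)$, converges weakly to a measure with density at most $\varphi$. After convolution with the law of $\delta\upsilon$, these measures have equi-Lipschitz densities supported in $(2R^2+1)\mathbb B$. The densities therefore converge uniformly. Their limit is at most $e^{\delta(2R^2+1)}\varphi$. Hence, for large $j$,
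$$p_1+p_2\le\{\eta/2+(1-\eta)(1+\eta/2)\}\varphi\le\varphi,$$
which is (7).

It remains to bound the expectation in (9). Branch 1 contributes at most $\eta$, by (8). Branch 2 contributes at most $2\eta$ for large $j$, by (10). Branch 3 has conditional probability at most $2\eta$. Thus $\limsup_j\operatorname{dist}\{\kappa_0,\Gamma(h_j)\}\le10\eta$, and $\eta$ was arbitrary. ∎

## 6 Proof of Theorem 1

**Lemma 4.** *Let Assumptions 1 and 2 hold, and put $\mathbb G_n=\sqrt n\,\mathbb P_nJ$. Then $\hat V_t\to V_t$ and $\hat\Omega\to\Omega$ in probability. Uniformly over bounded $z$,*
$$\sqrt n\{\hat b(z/\sqrt n)-\beta\}=D(\mathbb G_n+z)+o_p(1),\qquad\hat D(z)=D(z)+o_p(1),$$
*and $\hat D^0\to D^0$ in probability. The maps $\hat b$ and $\hat D$ are $\hat a^T$-Lipschitz.*

*Proof.* Consistency of $\hat V_t$ follows from boundedness of $S_t$ and $\mathbb P_n\delta_{tA}^2=o_p(1)$. Put $r_t=\delta_{tA}\theta_t-\delta_{tY}$ and $\tilde J_t=\hat Z_t\{Y_t(\beta)-\hat\mu_{tY}-\hat Z_t^\top\beta_t\}$. Then
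$$\tilde J_t-J_t=Z_tr_t-\delta_{tA}S_t\varepsilon_t-\delta_{tA}r_tS_t.$$
Within each fold, condition on its training data. The first two terms have mean zero, since $E(Z_t\mid H_t)=0$ and $E(\varepsilon_t\mid H_t)=0$. Their second moments are $o_p(1)$. The last term has $L^1$ norm $o_p(n^{-1/2})$ and $L^2$ norm $o_p(1)$. Hence
$$\sqrt n\,\mathbb P_n\tilde J=\mathbb G_n+o_p(1),\qquad\mathbb P_n|\tilde J-J|^2=o_p(1).\tag{11}$$

The vectors $u_t=\sqrt n\{\hat b_t(z/\sqrt n)-\beta_t\}$ satisfy
$$\hat V_tu_t=\sqrt n\,\mathbb P_n\tilde J_t+z_t+\sum_{s>t}\mathbb P_n\hat Z_tq_{ns}(u_s),$$
where $q_{ns}(u)=(\sqrt n\theta_s+S_s^\top u)_+-(\sqrt n\theta_s)_+-A_sS_s^\top u$. Let
$$q_s(u)=\{1(\theta_s>0)-A_s\}S_s^\top u+1(\theta_s=0)(S_s^\top u)_+.$$
For $|u|\le R$,
$$|q_{ns}(u)-q_s(u)|\le CR\,1(0<|\theta_s|\le CR/\sqrt n).$$
The expectation of this bound tends to zero at every law. The law of large numbers and the Lipschitz property now give $\mathbb P_n\hat Z_tq_{ns}(u)\to E\{Z_tq_s(u)\}$ in probability, uniformly on bounded sets. Backward induction proves the expansion. Together with (11), it also gives $\hat\Omega\to\Omega$.

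Since $\hat\beta-\beta=O_p(n^{-1/2})$, with probability tending to one the indicators (3) are wrong only where $0<|\theta_s|\le2n^{-1/4}$. The probability of this set tends to zero. Backward induction gives consistency of $\hat D$ and $\hat D^0$.

Finally, the functions of $S_s^\top b_s$ that multiply $\hat Z_t$ in either recursion are 1-Lipschitz, and $|\hat Z_t|\le|S_t|$. The increments of either map therefore satisfy
$$|\Delta b_t|\le(\hat a-1)\Big(|\Delta z|+\sum_{s>t}|\Delta b_s|\Big).$$
Iterating gives the Lipschitz bound. ∎

**Lemma 5.** *Under Assumption 1, for every score $g$,*
$$\tau^{-1}[\beta\{(1+\tau g)P\}-\beta(P)]\to D\{E(Jg)\}\qquad\text{as }\tau\downarrow0.$$

*Proof.* Mark quantities under $(1+\tau g)P$ by a superscript $\tau$. The propensities change by $O(\tau)$ uniformly. Functions of $H_t$ are orthogonal to $Z_t^\tau$ under the new law, so its defining equation can be written
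$$E^\tau\big[Z_t^\tau\{\varepsilon_t+Y_t(\beta^\tau)-Y_t(\beta)-Z_t^\top(\beta_t^\tau-\beta_t)\}\big]=0.$$
Because $EJ_t=0$ and $E(\varepsilon_t\mid H_t)=0$, we have $E^\tau(Z_t^\tau\varepsilon_t)=\tau E(J_tg)+O(\tau^2)$. Divide by $\tau$. Backward induction and dominated convergence give (1). ∎

*Proof of Theorem 1, part (a).* Lemma 4 and the central limit theorem give
$$\big(\sqrt n\,\Lambda(\hat\beta-\beta),\ \hat f,\ \hat F\big)\xrightarrow{d}\big(f(\xi),\ f,\ f_\xi\big).\tag{12}$$
Condition on $U$. For almost every value of $U$, the integer $L$ equals a fixed integer with probability tending to one. Both $\hat h$ and $\hat\Sigma^{-1/2}\hat F$ are $L$-Lipschitz. Also $\hat h\in\mathcal H$, since $\max_{|x|=1}|\hat h(x)|<1$.

Put $h=\Sigma^{-1/2}f$. Condition (2) says that $|h(x)|\le|x|$, so $\hat h\to h$ in probability. Moreover, $h\in\mathcal H$. For $m=1$ this is automatic. If (2) is strict, then $Q_h\succ0$. In the remaining case $Q_h=0$.

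By (12) and continuity of $\kappa_L$, the scaled error converges in law to $\Sigma^{1/2}\{h(\xi)+c\}$, where $c\sim\kappa_L(h,h_\xi)$. By Lemma 3, this law is $N(0,\Sigma)$. ∎

*Proof of Theorem 1, part (b).* Gaussian integration by parts gives
$$\hat\Xi_r=\int\nabla\hat F\{(B_r+\sqrt{1-r}\,u)/r\}\varphi(u)\,du.$$
So $\|\hat\Xi_r\|$ is at most the Lipschitz constant of $\hat F$. The original formula for $\hat\Xi_r$ shows that it is continuous in $\hat F$ on each space $\mathcal L$. By dominated convergence, the correction is continuous in $(\hat f,\hat F,\hat\Sigma)$ for fixed $(B,\zeta)$.

The process $W_r=B_r+r\xi$ is a Brownian motion with $W_1=\xi$. The Jacobian $\nabla f$ is homogeneous of degree zero. Substituting $f_\xi$ for $\hat F$ therefore gives
$$\Xi_r=\int\nabla f(W_r+\sqrt{1-r}\,u)\varphi(u)\,du,$$
and $\Xi_r\Xi_r^\top\preceq\Sigma$ by Jensen's inequality. Itô's formula, applied to $E\{f(W_1)\mid W_r\}$, gives $f(\xi)-Ef(\xi)=\int_0^1\Xi_r\,dW_r$. By (12), the scaled error converges in law to
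$$\int_0^1\Xi_r\,dW_r+\Big(\Sigma-\int_0^1\Xi_r\Xi_r^\top dr\Big)^{1/2}\zeta.$$
Its characteristic function at $v$ is
$$e^{-v^\top\Sigma v/2}\,E\exp\Big(i\int_0^1v^\top\Xi_r\,dW_r+\frac12\int_0^1|\Xi_r^\top v|^2dr\Big).$$
The last expectation is that of a bounded martingale started at one. It equals one, which proves the claim. ∎

*Proof of Theorem 1, part (c).* Write $E(Jg)=\Omega^{1/2}x_g$. Sampling from $P_{n,g}$ is contiguous to sampling from $P$, so the $o_p$ statements above persist. Under $P_{n,g}$, we have $\mathbb G_n\xrightarrow{d}\Omega^{1/2}(\xi+x_g)$.

By Lemma 5, the scaled error about $\psi(P_{n,g})$ converges in law to $f(\xi+x_g)-f(x_g)$ plus the limiting correction. The first part is at most $C|\xi|$, whatever $g$ is. In case (a), $L$ has at most two limiting values, and $\{\kappa_L(h,F):F\in\mathcal L\}$ is tight. In case (b), the correction is at most $|Ef(\xi)|+\|\Sigma\|^{1/2}|\zeta|$. The limit laws are thus tight uniformly in $g$, which proves stability.

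Suppose that $f$ is linear and $\Sigma=\operatorname{var}f(\xi)$. In case (a), $Q_h=0$. In case (b), $Ef(\xi)=0$ and $\Xi_r\Xi_r^\top=\Sigma$. Both limiting corrections vanish. ∎

*Proof of Corollary 1.* Lemma 4 and its proof show that the plug-in versions of $f,G,a,\pi$ are consistent. Each choice of $\Sigma$ is continuous in these quantities and $\Omega$.

The triangular maps $D$ and $D^0$ are bijections. So $f$ and $G$ are onto when $\Omega$ is nonsingular, and $\Sigma\succ0$ in (i) and (ii). Both choices satisfy (2) by construction. In (ii), the inequality is strict if $\pi>0$. If $\pi=0$, then $f=G$, $\lambda=1$ and $\rho=0$.

For (iii), let $\ell_t$ be the Lipschitz constant of $D_t-D_t^0$. The map $D$ is $a^T$-Lipschitz, as in Lemma 4, so (1) gives
$$\ell_t\le(a-1)\Big(\pi a^T+\sum_{s>t}\ell_s\Big).$$
Hence $\sum_t\ell_t\le\pi a^{2T}$, and $\|\nabla f-G\|\le\rho$ almost everywhere. This implies $\nabla f\,\nabla f^\top\preceq\Sigma$. Coverage follows from Slutsky's lemma. ∎

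## 7 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) Fix a score $g$ with $Eg^2=1$, a unit vector $v$ and $t>0$. With $r$ from (4), consider the events
$$E_n=\{\sqrt n\,v^\top(\check\psi_n-\psi(P))\ge t\,v^\top\dot\psi(g)-r-1\}.$$
Stability and Lemma 5 give $\liminf_nP_{n,tg}(E_n)\ge3/4$.

Under $P$, the log likelihood ratio of the sample is $t\sqrt n\,\mathbb P_ng-t^2/2+o_p(1)$. Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, a test of asymptotic level at most $1-\Phi(t)$ has asymptotic power at most $1/2$. Hence $\liminf_nP(E_n)\ge1-\Phi(t)$. The normal limit and the portmanteau theorem then give
$$t\,v^\top\dot\psi(g)-r-1\le t\,(v^\top\Sigma v)^{1/2}.$$
Divide by $t$, let $t\to\infty$, and repeat with $-v$. The density statement in Section 3.2 and homogeneity give (2).

(b) Let $\phi$ be the influence function. By Le Cam's third lemma and Lemma 5, the scaled error under $P_{n,tg}$ has a normal limit with covariance $\operatorname{var}\phi$ and mean $t\{E(\phi g)-\dot\psi(g)\}$. Since (4) holds for all $t>0$, we must have $\dot\psi(g)=E(\phi g)$. The linear map $g\mapsto E(Jg)$ is onto the range of $\Omega$. Therefore $\Lambda D$ is linear on that range, and $f$ is linear. ∎

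*Proof of Theorem 3, part (a).* The model $\mathcal M$ is an open subset of a closed affine subspace of $L^\infty(\nu)$, so it is a Baire space. The quantity $v^\top V_tv$ is the minimum of $E[\{A_t-\mu(H_t)\}^2(v^\top S_t)^2]$ over functions $\mu$. Hence Assumption 1 holds throughout $\mathcal M$. The propensities depend continuously on the law, and by backward induction so does $\psi$.

For integers $r\ge1$, let
$$\mathcal M_r=\big\{P\in\mathcal M:P(\sqrt n\,|\check\psi_n-\psi(P)|>r)\le\tfrac14\text{ for all }n\ge r\big\}.$$
For fixed $n$, the displayed probability is lower semicontinuous in $P$. So $\mathcal M_r$ is closed. Root-$n$ consistency gives $\bigcup_r\mathcal M_r=\mathcal M$. By Baire's theorem, the union of the interiors of these sets is open and dense.

If $P$ is interior to $\mathcal M_r$, then for every score $g$ we have $P_{n,g}\in\mathcal M_r$ for all large $n$. This proves (4). ∎

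*Proof of Theorem 3, part (b).* There is no baseline covariate. Let $S_1=1$ and $S_2=(1,X)^\top$, and enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Define $\nu$ as follows.

- The treatment $A_1$ is a fair coin.
- If $A_1=0$, then $X=2$. If $A_1=1$, then $X=q_j$ with probability $2^{-j}$.
- The treatment $A_2$ is an independent fair coin, and $Y$ is independent and uniform on $[-1,1]$.

At every law in $\mathcal M$, the second stage cell means, set to zero in empty cells, have mean squared error
$$O\Big\{\sum_j\min(2^{-j},n^{-1})\Big\}=O(\log n/n).$$
The first stage nuisance functions are constants. A sample mean estimates $\mu_{1A}$ at rate $n^{-1/2}$, and the mean of plug-in pseudo-outcomes estimates $\mu_{1Y}$ consistently. So Assumption 2 holds.

The map $P\mapsto\beta_2(P)$ is open. To see this, multiply $P$ by $1+v^\top Z_2\{Y-E(Y\mid H_2,A_2)\}$ for small $v$. This preserves the law of $(H_2,A_2)$ and shifts $\beta_2$ by
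$$V_2^{-1}E\{Z_2Z_2^\top\operatorname{var}(Y\mid H_2,A_2)\}v,$$
which is an invertible linear function of $v$.

When the line $x\mapsto(1,x)\beta_2$ has nonzero slope, let $x_0$ be its root and put $s=(1,x_0)^\top$. Also put $\phi_2=V_2^{-1}J_2$ and $\phi_1=V_1^{-1}(J_1+K_{12}\phi_2)$, so that $GG^\top=E\phi_1^2$.

Consider the density $1+\tau Y(A_2-\frac12)(x_0-X)$ with small $\tau>0$ and irrational $x_0\in(0,1)$. It has $\theta_2=\tau(x_0-X)/3$. As $\tau\downarrow0$ and $x_0\uparrow1$,
$$E(J_1J_2^\top)\to0,\qquad E(J_2J_2^\top)\to V_2/3,\qquad K_{12}\to\tfrac14ES_2^\top.$$
Here $V_1=1/4$ and $V_2=\frac14E(S_2S_2^\top)$. Thus $K_{12}V_2^{-1}\to(1,0)$, and $E(\phi_1s^\top\phi_2)\to4/3$.

Fix one such law at which this covariance is positive. It has no ties, so the covariance is continuous there by dominated convergence. On an open neighborhood $\mathcal V$ of this law, the covariance stays positive and the root stays in $(0,1)$.

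Since $P\mapsto\beta_2(P)$ is open, the laws with rational root are dense in $\mathcal V$. At each of them, Lemma 5 gives
$$\dot\psi(g)=E(\phi_1g)+p\,\{E(s^\top\phi_2\,g)\}_+,\qquad p=V_1^{-1}(1-\mu_{1A})P(X=x_0)>0.$$
So $f$ is nonlinear, and
$$\sigma_*^2\ge E(\phi_1+p\,s^\top\phi_2)^2>E\phi_1^2=GG^\top.$$

An estimator with either property in the statement would be root-$n$ consistent throughout $\mathcal M$. By part (a), it would be stable at one of these laws. This contradicts Theorem 2. ∎
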